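# Information Hubs Are Not Enough: Tight Limits on Probing Schedules Computed from Overlap Statistics

Claude

*Autonomous unpublished manuscript*

*"I can't make bricks without clay."*
[Sherlock Holmes in *The Adventure of the Copper Beeches*]

## Abstract

The Wiggins method of Mahmoody, Riondato, and Upfal optimizes a memoryless schedule that probes $c$ nodes per step in search of new items. It needs the entire set of nodes that each item reaches. We determine how much of this information can be given up. Suppose that the observer knows only, for each set of at most $d$ nodes, the rate of items that reach all of them. We study the best approximation ratio it can guarantee against the optimal memoryless schedule, in the worst case over all generating processes and with no limit on computation.

For every non-increasing summable novelty function $\varphi$, this ratio is $\Theta\big(\sum_{j}\varphi(j)/\sum_{j\le d^2/c}\varphi(j)\big)$, with absolute constants. For exponential novelty $\varphi(j)=\theta^j$ with $\theta\ge1/2$, the least $d$ that gives ratio $1+\varepsilon$ is $\Theta\big(\sqrt{c/(1-\theta)}\,\log(1/\varepsilon)\big)$ as $\varepsilon\to0$, and we find its leading constant. This order is asymptotically half of the one needed to estimate the optimal cost to the same accuracy.

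## 1 Introduction

An observer who monitors a large network can inspect only a few nodes at a time, and must choose them so that news is found while it is still fresh. Mahmoody, Riondato, and Upfal [1] showed that the best memoryless probing schedule solves a convex program, and proposed the iterative method Wiggins to compute it. The input to the method lists, for each item, *all* the nodes that the item reached. Collecting this input means scanning the whole network, and every iteration reads it again. In one of their datasets the average item has more than 17,000 nodes.

It is natural to try to improve on this by using less information. An optimal schedule is interpreted in [1] as a way of finding *information hubs*, the nodes that receive many items. One may hope that the rate of each node, corrected by the overlaps of pairs or triples, already determines a good schedule. We show that it does not, and we find how large the overlaps must be.

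**Contributions.** Let $R_d$ be the best worst-case ratio to the memoryless optimum that can be guaranteed from the exact overlap rates of at most $d$ nodes, with unlimited computation.

- We determine $R_d$ up to an absolute constant, for all $c$ and $d$ and every non-increasing summable novelty function (Thm. 1). For novelty $\theta^j$ it is $\Theta\big(1/(1-\theta^{1+\lfloor d^2/c\rfloor})\big)$. Thus node rates, or overlaps of any constant order, improve on the guarantee $1/(1-\theta)$ of an *arbitrary* schedule by only a constant factor.
- For novelty $\theta^j$ with $\theta\ge 1/2$, we find the exact exponential rate at which $R_d$ tends to $1$ (Thm. 2). When $c(1-\theta)$ is bounded, for instance when $c=1$, our bounds on $R_d-1$ in this regime match up to a constant factor.
- For the same novelty functions, we show that *finding* a near-optimal schedule needs asymptotically half the order that is needed to *estimate* the optimal cost (Thm. 3 and Corollary 1).

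The lower bounds on $R_d$ also hold if the observer may output a probing sequence with memory. They apply as well to a learner that tests at most $d$ nodes per sampled item, however many items it samples.

**Paper Organization.** Sect. 2 defines the problem and Sect. 3 reviews earlier work. Sect. 4 contains the results and their proofs. Sect. 5 lists what remains open.

## 2 Problem Definition

Let $V=[n]$. As in [1], a *generating process* $\Gamma=(\mathcal F,\pi)$ consists of a family $\mathcal F\subseteq2^V$ and rates $\pi(S)\in[0,1]$, not all zero. At each step, each $S\in\mathcal F$ independently receives a new item with probability $\pi(S)$. The item is caught once a node of $S$ is probed.

**Novelty and cost.** An uncaught item of age $j$ has *novelty* $\varphi(j)\ge0$. We always assume that $\varphi$ is non-increasing and summable, with $\varphi(0)=1$. A *probing sequence* is a possibly random choice, made in advance, of at most $c$ nodes for every step. Its expected load at step $T$ is
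$$\sum_{j=0}^{T}\varphi(j)\sum_S\pi(S)\Pr(\text{no node of }S\text{ is probed in steps }T-j,\dots,T-1).$$
Its *cost* is the upper limit of the time average of the expected load.

A *schedule* is a distribution $p$ on $V$, from which all probes are drawn independently. With $p(S)=\sum_{v\in S}p_v$, its cost is
$$\mathrm{cost}_\Gamma(p)=\sum_S\pi(S)f(p(S)),\qquad f(x)=\sum_{j\ge0}\varphi(j)(1-x)^{cj}.$$
Let $\mathrm{opt}(\Gamma)=\min_p\mathrm{cost}_\Gamma(p)$. Since $1\le f\le f(0)$, every schedule is within a factor $f(0)$ of the optimum.

For *exponential novelty* $\varphi(j)=\theta^j$, the function $f$ is
$$f_\theta(x)=\frac1{1-\theta(1-x)^c},$$
and the cost is the objective of [1, Lemma 1]. (The text of [1] draws the probes of a step without replacement, but its formula is the one for independent draws. We follow the formula.) In this case we define $a>0$ by
$$\cosh(a/2)=\theta^{-1/(2c)}.\tag{1}$$

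**Profiles.** The *$d$-profile* of $\Gamma$, for $d\ge1$, is the table of overlap rates
$$\mu(T)=\sum_{S\supseteq T}\pi(S),\qquad T\subseteq V,\ |T|\le d.$$
We have $\sum_S\pi(S)p(S)^b=\sum_{v_1,\dots,v_b}p_{v_1}\cdots p_{v_b}\,\mu(\{v_1,\dots,v_b\})$. Hence, for any polynomial $P$ of degree at most $d$, the profile determines the function $p\mapsto\sum_S\pi(S)P(p(S))$.

**Problem definition.** A *$d$-rule* is a possibly randomized map from $d$-profiles to schedules. It knows $n$, $c$ and $\varphi$. We study
$$R_d=\inf_{d\text{-rules}}\ \sup_{n,\Gamma}\ \frac{\mathbb E[\mathrm{cost}_\Gamma(\text{output})]}{\mathrm{opt}(\Gamma)}\qquad\text{and}\qquad U_d=\sup\frac{\mathrm{opt}(\Gamma)}{\mathrm{opt}(\Gamma')},$$
where the last supremum is over pairs of processes with the same $d$-profile. The quantity $U_d$ is the uncertainty that the profile leaves about the optimal cost. Both quantities are non-increasing in $d$.

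Consider also a learner that draws independent sets with probability proportional to $\pi$, and adaptively tests at most $d$ nodes for membership in each. By inclusion–exclusion, the distribution of its observations depends only on the $d$-profile. The learner is therefore a randomized $d$-rule, and cannot beat $R_d$.

## 3 Related Work

*Probing schedules* for items that reach a single node were studied by Mahmoody, Kornaropoulos, and Upfal [2]. In that case the $1$-profile is the entire input. Cohen et al. [3] optimize detection times for overlapping tests when the set system is known. The work closest to ours is [1], which uses either the whole process or a sample of whole sets, and which raises other novelty functions and schedules with memory as future directions. We know of no earlier bounds for schedules computed from overlap rates.

*Approximate inclusion–exclusion* was introduced by Linial and Nisan [4] and sharpened by Kahn, Linial, and Samorodnitsky [5]. Linial and Nisan used Chebyshev polynomials to show that intersections of order about $\sqrt N$ are necessary and sufficient to approximate the size of a union of $N$ sets. Our square-root threshold has the same origin, with $N$ the number of probes in the lifetime of an item. A recent preprint [6] treats adaptive intersection queries and selection between pools of sets.

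Hardness of estimation does not settle our problem, because the observer can hedge. For exponential novelty, splitting the probes between two candidate schedules loses at most a factor of two. Indeed, we show that estimation and optimization have different exponents.

*Learning from few attributes per example* goes back to Ben-David and Dichterman [7]. Bullins, Hazan, and Koren [8] proved limits on the additive precision attainable in this model for the absolute, squared and hinge losses, and gave a general upper bound. We ask their kind of question for the multiplicative error of the cost of [1].

We borrow several *techniques*. Moment-matched mixtures, including ones with an atom at zero, are standard in lower bounds; see Wu and Yang [9]. Cesa-Bianchi, Shalev-Shwartz, and Shamir [10] estimate the derivative of a loss through its power series. Approximating $w^N$ with degree about $\sqrt N$ is due to Newman and Rivlin [11].

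## 4 Scheduling from a Profile

We first determine $R_d$ up to a constant factor. We then study how it tends to $1$, and finally compare it with $U_d$. Throughout, $x\in[0,1]$ and $w=1-x$. The letters $\kappa$ and $C$ denote positive absolute constants, whose values may change between occurrences.

### 4.1 Arbitrary Novelty Functions

**Theorem 1.** *Let $c,d\ge1$, and let $\varphi$ be non-increasing and summable. Then*
$$\frac{\Lambda}{175}\le R_d\le9\Lambda,\qquad\text{where}\quad\Lambda=\frac{\sum_{j\ge0}\varphi(j)}{\sum_{0\le j\le d^2/c}\varphi(j)}.$$

The proof uses two lemmas. The first hides one useful group of nodes among so many decoys that hedging does not help.

**Lemma 1.** *Let $J\subseteq[0,1]$ be an interval of positive length. Let $\mathcal A$ be a random affine map from $J$ to $[0,1]$ with $\mathbb E[\mathcal A(y)]=y$ for all $y\in J$. Put $M_b(y)=\mathbb E[\mathcal A(y)^b]$, a polynomial of degree at most $b$. Suppose that a random pair $(t,z)\in J\times[0,1]$ satisfies*
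$$\mathbb E\big[t^i\,(z^b-M_b(t))\big]=0\qquad\text{for all } i\ge0,\ b\ge1,\ i+b\le d.\tag{2}$$
*Then $R_d\ge\mathbb E f(t)/\mathbb E f(z)$. The bound holds even for rules that may output any probing sequence.*

*Proof.* Take $m$ groups of $k$ nodes each. For $h\in[m]$, let the rates of the process $\Gamma_h$ be the distribution of the following random set $S$:

1. Draw $(t,z)$ and, independently, independent copies $\mathcal A_l$ of $\mathcal A$.
2. Include each node of group $h$ with probability $z$, and each node of a group $l\ne h$ with probability $\mathcal A_l(t)$, all independently.

Let $T$ have $b_l$ nodes in group $l$, with $\sum_l b_l\le d$. Its overlap rate in $\Gamma_h$ is
$$\mathbb E\Big[z^{b_h}\prod_{l\ne h}M_{b_l}(t)\Big]=\mathbb E\Big[\prod_lM_{b_l}(t)\Big].$$
The equality follows from (2), since the product over $l\neq h$ has degree at most $d-b_h$. All the $\Gamma_h$ thus have the same profile, and the output of a rule does not depend on $h$.

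Fix a set $W$ of at most $N$ nodes. If $W$ avoids group $h$, then Jensen's inequality, applied to each group conditionally on $t$, gives $\Pr_{\Gamma_h}(S\cap W=\emptyset)\ge\mathbb E(1-t)^N$. The set $W$ meets at most $N$ groups. So the average of this probability over $h$ is at least $\mathbb E(1-t)^N-N/m$.

Apply this to the nodes probed in $j$ consecutive steps, with $N=cj$. It follows that, for any probing sequence, some $\Gamma_h$ gives it cost at least
$$\sum_j\varphi(j)\max\{0,\ \mathbb E(1-t)^{cj}-cj/m\}.$$
This quantity does not depend on $k$, and it tends to $\mathbb Ef(t)$ as $m\to\infty$.

On the other hand, the uniform schedule on group $h$ has cost $\mathbb Ef(\mathrm{Bin}(k,z)/k)$ in $\Gamma_h$. As $f$ is continuous, this tends to $\mathbb Ef(z)$ as $k\to\infty$. ∎

The second lemma supplies the polynomials for all our upper bounds. Let $T_k$ be the Chebyshev polynomial of degree $k$, and define the Fejér polynomial
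$$F_k(x)=\frac{1-T_k(1-2x)}{2k^2x},\qquad\text{so that}\qquad F_k\big(\sin^2\tfrac\alpha2\big)=\frac{\sin^2(k\alpha/2)}{k^2\sin^2(\alpha/2)}.$$
It has degree $k-1$, all its roots lie in $(0,1]$, and $F_k(0)=1$. On $[0,1]$ we have $0\le F_k(x)\le\min\{1,1/(k^2x)\}$.

**Lemma 2.** *For all integers $k,r\ge1$ there are polynomials $P_0,P_1,\dots$ of degree at most $k+r-2$ whose errors $e_N(x)=P_N(x)-w^N$ satisfy the following on $[0,1]$.*

1. *$0\le e_N\le e_{N+1}\le F_kF_r$.*
2. *For $b>0$ and $q=\cosh^{-2}(b/2)$,*
$$\sum_Nq^Ne_N\le\frac{F_r}{(1-qw)\sinh^2(kb/2)}.$$
3. *For $\theta\in(0,1)$ and $a$ as in (1),*
$$\sum_j\theta^je_{cj}\le\frac{F_r\,f_\theta}{\theta\sinh^2(ka/2)}.$$

*Proof.* Let $Y=F_kF_r$ and $K=k+r-1$. In the variable $w$, the roots of $xY(x)$, with multiplicity, are $w_1=1$ and $w_2,\dots,w_K\in[0,1)$. Since $Y(0)=1$, we have $Y(x)=\prod_{i\ge2}(w-w_i)/(1-w_i)$.

Let $P_N$ be the Hermite interpolant of $w^N$ at these $K$ roots. The divided difference of $w^N$ at $K+1$ points is the complete homogeneous symmetric polynomial $h_{N-K}$ of those points, taken to be zero if $N<K$. The interpolation error formula therefore gives
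$$e_N(x)=xY(x)\prod_{i\ge2}(1-w_i)\cdot h_{N-K}(1,w_2,\dots,w_K,w).$$
Now $h_m(1,w_2,\dots,w_K,w)=\sum_{l\le m}h_l(w_2,\dots,w_K,w)$ is non-negative and non-decreasing in $m$. For $x>0$ its limit is $1/\big(x\prod_{i\ge2}(1-w_i)\big)$. As $e_N(0)=0$, this proves the first claim.

For the second claim, put $x_0=1-1/q=-\sinh^2(b/2)$. The generating function $\sum_mh_m(y_1,y_2,\dots)q^m=\prod_i(1-qy_i)^{-1}$ gives
$$\sum_Nq^Ne_N(x)=\frac{xY(x)}{|x_0|\,Y(x_0)\,(1-qw)}.$$
It remains to use $xF_k(x)\le1/k^2$, $\;|x_0|F_k(x_0)=\sinh^2(kb/2)/k^2$, and $F_r(x_0)\ge1$.

For the third claim, take $b=a$, so that $q=\theta^{1/c}$. For $cj\le N<cj+c$ we have $\theta^je_{cj}\le q^Ne_N/\theta$. Hence $\sum_j\theta^je_{cj}\le(c\theta)^{-1}\sum_Nq^Ne_N$. Apply the second claim together with $c(1-qw)\ge1-(qw)^c=1/f_\theta$. ∎

*Proof of Thm. 1.* Let $H=\lfloor d^2/c\rfloor+1$ and $\Sigma_H=\sum_{j<H}\varphi(j)$, so that $\Lambda=f(0)/\Sigma_H$.

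*Upper bound.* Both $\varphi(j)$ and $w^{cj}$ are non-increasing in $j$. By Chebyshev's sum inequality,
$$f(x)\ge\Sigma_H\cdot\frac1H\sum_{j<H}w^{cj}\ge\frac{\Sigma_H}8\min\Big\{1,\frac1{d^2x}\Big\}.$$
The second inequality is trivial for $H=1$. For $H\ge2$ it holds because $cH\le2d^2$ and at least $\min\{H,1/(2cx)\}$ of the terms are at least $1/2$.

Apply Lemma 2 with $k=d+1$ and $r=1$. The series $P=\sum_j\varphi(j)P_{cj}$ converges uniformly to a polynomial of degree at most $d$, and
$$f\le P\le f+f(0)F_{d+1}\le(1+8\Lambda)f.$$
Minimizing $\sum_S\pi(S)P(p(S))$ over $p$ is therefore a $d$-rule with ratio at most $1+8\Lambda\le9\Lambda$.

*Lower bound.* We construct a pair $(t,z)$ in which $t=0$ with constant probability, while $z$ is never below $\sigma=1/(64d^2)$. Thus a constant fraction of the items reach only the hidden group.

Let $t_0,\dots,t_d$ be the extreme points of $T_d$, mapped affinely to $[8\sigma,1/2]$. Let $\lambda_0,\dots,\lambda_d$ be the Lagrange weights for evaluation at $0$, so that
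$$\sum_l\lambda_lt_l^{\,i}=\mathbf 1[i=0]\qquad(0\le i\le d).\tag{3}$$
The $\lambda_l$ alternate in sign, as do the values $\pm1$ of the mapped Chebyshev polynomial. Hence
$$\sum_l|\lambda_l|=T_d\Big(\frac{1+16\sigma}{1-16\sigma}\Big)=\cosh\Big(2d\operatorname{artanh}\frac1{2d}\Big)\le\cosh\Big(2\operatorname{artanh}\frac12\Big)=\frac53.$$

Let $\psi$ be uniform on $[0,\pi]$ and let $\xi=1+\frac12\cos\psi$. In Lemma 1, take $J=[0,1/2]$ and $\mathcal A(y)=\xi y$. Define
$$K_l(\psi)=\sum_{m=1}^d(4\sigma/t_l)^m\cos m\psi.$$
This function has mean zero, and $|K_l|<1$ because $t_l\ge8\sigma$. With $Z=1+\sum_l|\lambda_l|\le8/3$, draw $(t,z)$ as follows.

- With probability $1/Z$, let $(t,z)=(0,\sigma)$.
- With probability $|\lambda_l|/Z$, let $t=t_l$ and $z=t_l(1+\frac12\cos\psi')$. Here $\psi'$ has density $1-\operatorname{sgn}(\lambda_l)K_l$ relative to the uniform distribution on $[0,\pi]$.

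We verify (2). Let $b\ge1$ and $i+b\le d$. Since $M_b(0)=0$,
$$Z\cdot\mathbb E\big[t^i(z^b-M_b(t))\big]=\sigma^b\,\mathbf 1[i=0]-\sum_l\lambda_lt_l^{\,i+b}\,\mathbb E[\xi^bK_l(\psi)].$$
The expectation $\mathbb E[\xi^b\cos m\psi]$ is $0$ for $m>b$ and $4^{-b}$ for $m=b$. By (3), the last sum equals
$$\sum_{m=1}^b(4\sigma)^m\,\mathbb E[\xi^b\cos m\psi]\sum_l\lambda_lt_l^{\,i+b-m}=\sigma^b\,\mathbf 1[i=0].$$
So (2) holds.

We have $\mathbb Ef(t)\ge\frac38f(0)$. Also $z\ge\sigma$ always, so $\mathbb Ef(z)\le f(\sigma)$. Split the series for $f(\sigma)$ into blocks of $H$ terms. Since $cH>d^2$,
$$f(\sigma)\le\frac{\Sigma_H}{1-e^{-cH\sigma}}\le\frac{\Sigma_H}{1-e^{-1/64}}\le65\,\Sigma_H.$$
Lemma 1 gives $R_d\ge3\Lambda/520\ge\Lambda/175$. ∎

### 4.2 Near-Optimal Schedules

From now on $\varphi(j)=\theta^j$ with $1/2\le\theta<1$. We write $f=f_\theta$, $g=-f'=\theta cw^{c-1}f^2$, and
$$\delta=1-\theta,\qquad \vartheta=\theta^{1/c},\qquad u=\sqrt{1-\vartheta}=\tanh(a/2),\qquad r=\lceil1/u\rceil,\qquad s=ad.$$
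We have $1-\vartheta^c\le c(1-\vartheta)\le\ln(1/\theta)\le2\delta$. Also $u^2\le1/2$, so $2u\le a\le4u$. These give
$$\delta\le cu^2\le2\delta,\qquad2\sqrt{\delta/c}\le a\le6\sqrt{\delta/c},\qquad r\ge\sqrt c,\qquad ra\le7.\tag{4}$$

**Theorem 2.** *For exponential novelty with $\theta\in[1/2,1)$, and all $c$ and $d$ with $s=ad\ge1$,*
$$\kappa\,s^2e^{-2s}\ \le\ R_d-1\ \le\ C\,s^2e^{-2s}\exp\Big(24\sqrt{(1-\theta)\min\{c,s\}}\Big).$$

We need one lemma for each inequality. The first gives a random sign that is uncorrelated with low-degree polynomials, but correlated with $f$ and $g$.

**Lemma 3.** *If $s\ge1$, there is a random pair $(x,\chi)\in[0,1]\times\{\pm1\}$ such that $\mathbb E[\chi x^i]=0$ for $0\le i\le d$, and*
$$\mathbb E[\chi f(x)]\ge\kappa\,e^{-s}/\delta,\qquad\mathbb E[\chi g(x)]\ge\kappa\,c\,s\,e^{-s}/\delta^2.$$

*Proof.* For a smooth function $h$ on $[0,1]$, write $h(\sin^2\frac\alpha2)=\sum_{m\in\mathbb Z}\hat h(m)e^{\mathrm im\alpha}$. The coefficients of $w^N$ are $\rho_N(m)=4^{-N}\binom{2N}{N+m}\ge0$. Hence $\hat f\ge0$ and $\hat g\ge0$. We first show that, for $m\ge\sqrt c$,
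$$\hat f(m)\ge\frac{e^{-am}}{4cu},\qquad\hat g(m)\ge\frac{m\,e^{-a(m+1)}}{2acu}.\tag{5}$$

For $N\ge m$ we have
$$\frac{\rho_{N+1}(m)}{\rho_N(m)}=\frac{(N+1)(N+\frac12)}{(N+1)^2-m^2}.$$
This ratio is always at least $N/(N+1)$, and it is at least $1$ when $N+1\le2m^2$.

For $N\ge1$, let $N'=c\lceil N/c\rceil$. Then $\rho_{N'}(m)\ge\rho_N(m)/2$. This is trivial if $N<m$. Otherwise it follows from $N'=c\le m^2$ when $N\le c$, and from $N'<2N$ when $N>c$.

Each positive multiple of $c$ equals $N'$ for exactly $c$ values of $N$, and $\vartheta^{N'}\ge\theta\vartheta^N$. Thus
$$c\hat f(m)\ge\frac\theta2\sum_N\vartheta^N\rho_N(m)=\frac\theta2\cdot\frac{e^{-am}}u.$$
The equality is the Poisson kernel expansion of $1/(1-\vartheta\cos^2\frac\alpha2)$, in which $e^{-a}=(1-u)/(1+u)$. This proves the first bound in (5).

Differentiating in $\alpha$ gives $4m\hat f(m)=\hat g(m-1)-\hat g(m+1)$. Since $\hat g(m)\to0$, we get
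$$\hat g(m)=4\sum_{i\ge0}(m+1+2i)\hat f(m+1+2i).$$
The second bound in (5) follows from the first and $1-e^{-2a}\le2a$.

Now draw $\alpha\in[-\pi,\pi]$ from the Fejér density $\frac1{2\pi}\sum_{|j|<r}(1-|j|/r)e^{\mathrm ij\alpha}$. Put $x=\sin^2\frac\alpha2$, and draw $\chi$ with $\mathbb E[\chi\mid\alpha]=\cos((d+r)\alpha)$. Then
$$\mathbb E[\chi h(x)]=\sum_{|j|<r}(1-|j|/r)\,\hat h(d+r+j).$$
All indices on the right exceed $d$, so the sum vanishes for polynomials of degree at most $d$.

For $h=f$ and $h=g$, keep only the terms with $j\ge0$. Their weights add up to at least $1/(2u)$. By (4), their indices $m$ satisfy $m\ge\max\{d,\sqrt c\}$ and $a(m+1)\le s+14$. So (5) gives
$$\mathbb E[\chi f(x)]\ge\frac{e^{-s-14}}{8cu^2},\qquad\mathbb E[\chi g(x)]\ge\frac{s\,e^{-s-14}}{4a^2cu^2}.$$
The lemma follows from (4). ∎

Lemma 2(3), with parameters $(d+1,1)$, gives a polynomial $P$ of degree at most $d$ with
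$$f\le P\le\Big(1+\frac2{\sinh^2(s/2)}\Big)f.\tag{6}$$
Minimizing the corresponding surrogate shows only $R_d-1=O(e^{-s})$. To double the exponent we approximate the derivative instead. Because $1/f$ is concave, a relative error in the derivative enters the cost squared.

**Lemma 4.** *There is an absolute constant $s_0$ such that, if $s\ge s_0$, some polynomial $Q$ of degree at most $d-1$ satisfies*
$$f(y)\ge(1-\eta)f(x)-Q(x)(y-x)\qquad\text{for all }x,y\in[0,1],\tag{7}$$
*where $\eta\le1/2$ and $\eta\le Cs^2\exp\big(-2s+24\sqrt{\delta\min\{c,s\}}\big)$.*

*Proof.* We approximate the factors $w^{c-1}$ and $f^2$ of $g$ separately.

*Step 1: the factor $w^{c-1}$.* We find a polynomial $A$ with
$$\deg A\le2\sqrt{c\min\{c,s\}},\qquad0\le A-w^{c-1}\le\frac{4e^{-2s}}{1+cx}.\tag{8}$$
If $c\le s$, take $A=w^{c-1}$. Otherwise take $A=P_{c-1}$ from Lemma 2 with parameters $(\lceil2\sqrt{cs}\rceil,1)$. Let $b=2\sqrt{s/c}$ and $q=\cosh^{-2}(b/2)$. The first two claims of that lemma give
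$$e_{c-1}\le(1-q)q^{-c}\sum_Nq^Ne_N\le\frac{q^{-c}}{\big(1+x/\sinh^2(b/2)\big)\sinh^2(2s)}.$$
Here $q^{-c}\le e^{cb^2/4}=e^s$. Also $\sinh^2(b/2)\le2s/c$, since $b<2$. Therefore $(1+cx)e_{c-1}\le2se^s/\sinh^2(2s)\le4e^{-2s}$, which proves (8).

*Step 2: the factor $f^2$.* Let $k=d+1-r-\deg A$. By (4) and (8),
$$s-7-12\sqrt{\delta\min\{c,s\}}\le ka\le s.\tag{9}$$
For large $s_0$ this gives $ka\ge2$. Take the polynomials of Lemma 2 with parameters $(k,r)$, and put $B=\sum_j(j+1)\theta^jP_{cj}$. Since $f^2=\sum_j(j+1)\theta^jw^{cj}$, we have $B\ge f^2$.

Let $\theta'=\theta^{1-1/s}$, and let $a'$ correspond to $\theta'$ as in (1). We use four estimates, valid for $s\ge2$.

- $(j+1)\theta^j\le(s/\delta)\theta'^j$, because $(j+1)\theta^{j/s}\le1/(1-\theta^{1/s})\le s/\delta$.
- $f_{\theta'}\le2f$, because $1-\theta'w^c\ge1-(\theta w^c)^{1-1/s}\ge(1-1/s)(1-\theta w^c)$.
- $ka'\ge ka-1$. Indeed, $a$ is a concave function of $\ln(1/\theta)$ that vanishes at $0$, so $a'\ge(1-1/s)a$.
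- $F_r\le4\delta f$, because $F_r\le\dfrac{2u^2}{u^2+x}\le\dfrac{2u^2}{1-\vartheta w}\le2cu^2f$.

Lemma 2(3), applied to $\theta'\ge1/2$, now yields
$$f^2\le B\le(1+\beta)f^2,\qquad\beta=\frac{16s}{\sinh^2((ka-1)/2)}.$$
By (9), $\beta\le Cs\exp\big(-s+12\sqrt{\delta\min\{c,s\}}\big)$. This is at most $1$ for large $s_0$.

*Step 3: combining the factors.* Let $Q=\theta cAB$. Its degree is at most $\deg A+k+r-2=d-1$. Put $v=\sqrt B/f$, so that $1\le v\le1+\beta/2$. Then
$$Q=v^2g+\Delta,\qquad\Delta=\theta c\,(A-w^{c-1})B\ge0.$$
We have $1/f\ge1-w^c\ge cx/(1+cx)$. Together with (8) and $B\le2f^2$, this gives $x\Delta(x)\le8e^{-2s}f(x)$.

The function $1/f=1-\theta w^c$ is concave, so
$$\frac1{f(y)}\le\frac1{f(x)}+\frac{g(x)}{f(x)^2}(y-x).$$
For every real $\ell$ we have $f(y)\ge2\ell-\ell^2/f(y)$. Taking $\ell=v(x)f(x)$ gives
$$f(y)\ge\big(1-(v(x)-1)^2\big)f(x)-v(x)^2g(x)(y-x).$$
Finally, $-v(x)^2g(x)(y-x)\ge-Q(x)(y-x)-x\Delta(x)$, because $y\Delta(x)\ge0$. So (7) holds with $\eta=\beta^2/4+8e^{-2s}$, which has the stated size. ∎

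*Proof of Thm. 2.* *Upper bound.* For $1\le s<s_0$, minimize the surrogate given by (6) and enlarge $C$.

For $s\ge s_0$, let $\Phi$ be an antiderivative of $-Q$. It has degree at most $d$, so a $d$-rule can output a minimizer $p$ of $\sum_S\pi(S)\Phi(p(S))$. Let $p^*$ be an optimal schedule. The derivative of the surrogate at $p$ in the direction $p^*-p$ is non-negative, that is,
$$-\sum_S\pi(S)\,Q(p(S))\,\big(p^*(S)-p(S)\big)\ge0.$$
Sum (7) over $S$ with weights $\pi(S)$, taking $x=p(S)$ and $y=p^*(S)$. We obtain $\mathrm{opt}(\Gamma)\ge(1-\eta)\,\mathrm{cost}_\Gamma(p)$. Hence $R_d\le1+2\eta$.

*Lower bound.* Take $(x,\chi)$ from Lemma 3, and put $G=\mathbb E[\chi g(x)]$. On $[0,1]$ we have $0\le f''\le c^2\sum_jj^2\theta^j\le L$, where $L=2c^2/\delta^3$. Let $\sigma=G/(3L)$. Since $G\le g(0)\le c/\delta^2$, we have $\sigma<1/2$. Define
$$t=\sigma+(1-2\sigma)x,\qquad z=t+\sigma\chi.$$
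In Lemma 1, take $J=[\sigma,1-\sigma]$ and $\mathcal A(y)=y\pm\sigma$ with a fair random sign. Then
$$z^b-M_b(t)=\chi\cdot\frac{(t+\sigma)^b-(t-\sigma)^b}2.$$
This is $\chi$ times a polynomial in $x$ of degree $b-1$, so (2) follows from Lemma 3.

By Taylor's theorem, $f(z)\le f(t)-\sigma\chi g(t)+L\sigma^2/2$. Since $|t-x|\le\sigma$, we also have $\mathbb E[\chi g(t)]\ge G-L\sigma$. Therefore
$$\mathbb Ef(t)-\mathbb Ef(z)\ge\sigma G-\tfrac32L\sigma^2=\frac{G^2}{6L}.$$
As $\mathbb Ef(z)\le1/\delta$, Lemmas 1 and 3 give $R_d-1\ge\delta G^2/(6L)\ge\kappa s^2e^{-2s}$. ∎

The weights used by Wiggins are $W_i=\sum_{S\ni i}\pi(S)g(p(S))$. The rule above meets the first-order optimality conditions for the same weights, with $g$ replaced by the polynomial $Q$.

### 4.3 Estimating the Optimal Cost

The profile determines the optimal cost much less accurately than it allows the observer to attain that cost.

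**Theorem 3.** *For exponential novelty with $\theta\in[1/2,1)$, and all $c$ and $d$ with $s=ad\ge1$,*
$$\kappa\,e^{-s}\le U_d-1\le C\,e^{-s}.$$

*Proof.* Let $P$ be as in (6). Two processes with the same profile have the same value of $\min_p\sum_S\pi(S)P(p(S))$. Hence $U_d\le1+2/\sinh^2(s/2)$, which gives the upper bound.

For the lower bound, take $(x,\chi)$ from Lemma 3. The sign $\chi$ is unbiased, and the two conditional distributions of $x$ given $\chi=\pm1$ have the same first $d$ moments. Write $\mathbb E_\pm$ for the conditional expectations.

Let the rates of $\Gamma_\pm$ be the distribution of the set obtained by drawing $x$ from the corresponding conditional distribution and including each of $n$ nodes independently with probability $x$. The overlap rates $\mu(T)=\mathbb E_\pm x^{|T|}$ agree for $|T|\le d$.

By Jensen's inequality, every schedule has cost at least $\mathbb E_\pm f(x)$ in $\Gamma_\pm$. The uniform schedule approaches this value as $n\to\infty$. Thus
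$$U_d\ge\frac{\mathbb E_+f(x)}{\mathbb E_-f(x)}\ge1+2\delta\,\mathbb E[\chi f(x)]\ge1+\kappa e^{-s}.\qquad∎$$

**Corollary 1.** *Consider exponential novelty and let $\varepsilon\to0$. Uniformly over $c\ge1$ and $\theta\in[1/2,1)$,*
$$\min\{d:R_d\le1+\varepsilon\}=(1+o(1))\frac{\ln(1/\varepsilon)}{2a},\qquad\min\{d:U_d\le1+\varepsilon\}=(1+o(1))\frac{\ln(1/\varepsilon)}{a}.$$
*Both are $\Theta\big(\sqrt{c/(1-\theta)}\,\log(1/\varepsilon)\big)$.*

*Proof.* For $s\ge1$, Thms. 2 and 3 give $\ln(R_d-1)=-2s+O(\sqrt s)$ and $\ln(U_d-1)=-s+O(1)$, with absolute constants. Both $R_d$ and $U_d$ are non-increasing in $d$, and consecutive values of $s$ differ by $a\le3$. The two formulas follow. The last statement follows from (4). ∎

## 5 Conclusions

We determined how far the input of Wiggins can be reduced to overlap statistics. For exponential novelty with $\theta\ge1/2$, overlaps of order $\Theta\big(\sqrt{c/(1-\theta)}\,\log(1/\varepsilon)\big)$ are necessary and sufficient for a $(1+\varepsilon)$-approximation when $\varepsilon$ is small. Overlaps of constant order give, in the worst case, only a constant-factor advantage over no information at all.

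Three questions remain. The bounds of Thm. 2 differ by a factor $e^{O(\sqrt s)}$ when $c(1-\theta)$ is large. Our upper bounds concern information, and we have not analyzed the running time of the rules. Finally, our hard instances are general generating processes on many nodes, and special processes such as independent cascades may need overlaps of lower order.
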